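# SQUARE-ROOT CONVERSION TO FULLY CONNECTED NETWORKS AND OPTIMAL RATES FOR BARRON FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang (2025) rearranges the $N$ subnetworks of Yarotsky's (2017) approximation into a fully connected ReLU network with about $\sqrt N$ units, and thereby removes the loss of rate in Farrell et al. (2021, Theorem 1). That construction relies on a tensor grid. This note shows that no relation among the subnetworks is needed. Any sum of $N$ small subnetworks of bounded depth can be uniformly approximated by a fully connected network of width $d+8$ and depth $\sqrt N$, up to logarithmic factors. Deep networks therefore double the exponent of every $N$-term approximation rate obtained from such subnetworks, and the fully connected estimator inherits the corresponding estimation rate. In particular, Barron functions can be approximated to accuracy $\epsilon$ with about $\mathrm{poly}(d)/\epsilon$ weights, in place of the classical $\mathrm{poly}(d)/\epsilon^{2}$. Matching lower bounds are provided.

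## 1 Introduction

Most approximation theorems for neural networks expand the target in $N$ simple terms, build a subnetwork for each term, and add the results. Embedding such a sum in a fully connected network (multilayer perceptron, MLP) produces about $N^2$ weights. This is why Farrell et al. (2021, Theorem 1) obtain a suboptimal rate. Tang (2025) avoids the loss for Sobolev balls by factoring Yarotsky's grid into two grids of size $\sqrt N$, and suggests that other architectures can be converted at a similar cost.

This note proves such a conversion for arbitrary sums of small subnetworks of bounded depth. The subnetworks may overlap everywhere and have unrelated weights. The resulting MLP has about $\sqrt N$ units and about $\sqrt N$ weights. To our knowledge this is new even for a network with one hidden layer of $N$ units. General conversions of that network into a narrow one have depth of order at least $N$ (Vardi et al., 2022b; see also Stier, 2026). The known transfer from dictionaries to networks likewise spends at least one weight per term (Bölcskei et al., 2019).

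Square-root savings are known for particular targets. These include smoothness classes (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Kohler and Langer, 2021; Lu et al., 2021; Siegel, 2023; Nagler, 2026; Yang and Fan, 2026) and finite data sets (Vardi et al., 2022a). Those proofs locate the input in a cell and retrieve the few coefficients that matter there, often by the bit extraction of Bartlett et al. (1998). In a sum of ridge functions or cosines, all $N$ terms can matter at the same input, so retrieval is not enough.

Our proof instead evaluates $\sqrt N$ subnetworks at once, as the residues of one integer under $\sqrt N$ different moduli. Decoding such an integer takes about $\sqrt N$ layers. However, the integers from all $\sqrt N$ batches can be added first and decoded once. The ingredients come from the matrix programs of Barrington (1989) and Ben-Or and Cleve (1992), the Chinese remainder packing used in homomorphic encryption (e.g., Cheon et al., 2013), and the sawtooth of Telgarsky (2016).

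The main application concerns the curse of dimensionality. Barron (1993) obtained the dimension-free rate $W^{-1/2}$ with $W$ weights, and later refinements add only $O(1/d)$ to the exponent (Siegel and Xu, 2024; Siegel, 2025). We show that the correct dimension-free exponent for deep ReLU networks is $1$. We also determine the optimal rate in each dimension, up to logarithms, jointly in size and depth.

Section 2 states the conversion, its optimality and the estimation bound. Section 3 treats Barron functions and their compositions, and Section 4 concludes. All proofs are in the Appendix.

Throughout, $\sigma(t)=\max(t,0)$, and $\tau(t)$ is the distance from $t$ to the nearest integer. The norm $\|\cdot\|_\infty$ is taken over $[-1,1]^d$, $|\cdot|$ is the Euclidean norm, and $\mathbb E_n$ is the sample mean. Biases count as weights. The constants $c,C>0$ may change from line to line.

## 2 Deep neural networks

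### 2.1 Settings and earlier results

Let $\mathcal F_{\rm MLP}(H,L)$ be the class of fully connected ReLU networks with $L$ hidden layers of $H$ units each. For $H\ge d$, this architecture has $W\le CH^2L$ weights. A general feedforward architecture may omit edges and skip layers.

The target $f_*$ minimizes $\mathbb E[\ell(f,\mathbf Z)]$, where $\mathbf Z=(Y,\mathbf X)$. For the class $\mathcal F_{\rm DNN}$ of a given architecture, the estimator is

$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F_{\rm DNN},\ \|f\|_\infty\le 2M}\ \sum_{i=1}^n\ell(f,\mathbf z_i).\tag{1}$$

**Assumption 1.** The observations are i.i.d., $\mathbf X$ is continuously distributed on $[-1,1]^d$, $|Y|\le M$, and $\|f_*\|_\infty\le M$.

**Assumption 2.** There are positive constants $C_\ell,c_1,c_2$ such that, for $f,g$ among $f_*$ and the functions allowed in (1),

$$|\ell(f,\mathbf z)-\ell(g,\mathbf z)|\le C_\ell|f(\mathbf x)-g(\mathbf x)|,$$
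$$c_1\|f-f_*\|^2_{L_2(X)}\le \mathbb E[\ell(f,\mathbf Z)-\ell(f_*,\mathbf Z)]\le c_2\|f-f_*\|^2_{L_2(X)}.$$

**Theorem 1** (Farrell et al., 2021, Theorem 2). *Let Assumptions 1 and 2 hold, and let the architecture have $W$ weights and depth $L$. Let $\epsilon_{\rm DNN}$ bound the uniform distance from $f_*$ to the functions allowed in (1). For large $n$, with probability at least $1-e^{-\gamma}$, both $\|\hat f-f_*\|^2_{L_2(X)}$ and $\mathbb E_n[(\hat f-f_*)^2]$ are at most*

$$C\Big(\frac{WL\log W}{n}\log n+\frac{\log\log n+\gamma}{n}+\epsilon_{\rm DNN}^2\Big).$$

Suppose that $N$ subnetworks approximate $f_*$ to accuracy $N^{-\alpha}$, and ignore logarithms. A sparse architecture tailored to them gives the bound $N/n+N^{-2\alpha}$, and hence the rate $n^{-2\alpha/(2\alpha+1)}$. Embedding it in an MLP gives $N^2/n+N^{-2\alpha}$, and hence $n^{-\alpha/(\alpha+1)}$. To avoid this loss, one needs $HL$ of order $\sqrt N$. Tang (2025) achieves this for Sobolev balls of smoothness $\beta$, where $\alpha=\beta/d$.

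### 2.2 Our approach

We allow more activation functions in the subnetworks than in the MLP that replaces them.

**Definition 1.** A *$(D,S)$-block* is a feedforward network on $[-1,1]^d$ with at most $D$ hidden layers, at most $S$ hidden units, and weights in $[-2^S,2^S]$. Each hidden unit applies $\sigma$, $\tau$, or a power $t\mapsto t^r$ with $r\in\{1,\dots,S\}$. We write $\Sigma_N(D,S)$ for the set of sums of $N$ such blocks.

In applications with fixed $d$, the depth $D$ is constant and $S$ is a power of $\log N$.

**Example.** The ridge function $a\,\sigma(\mathbf w'\mathbf x+b)^k$ is a block. Since $4uv=(u+v)^2-(u-v)^2$, so are Yarotsky's localized monomials and arbitrary affine images of tensor-product splines.

Next, $\cos(2\pi t)=\cos(2\pi\tau(t))$. Expanding in $\tau(t)$ shows that $\cos(2\pi(\boldsymbol\omega'\mathbf x+b))$ is within $\pi^S/S!$ of a $(2,S)$-block, provided $S\ge10$ and $|\boldsymbol\omega|,|b|\le2^S$.

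Finally, take a ReLU network with $W$ weights and depth $D$ whose hidden units have at most $k$ incoming edges. However its units are shared, it is a sum of at most $W$ subnetworks with at most $Dk^D$ units each.

**Theorem 2** (Square-Root Conversion). *For every $D$ there is a constant $C$, depending only on $D$, with the following property. Let $d,N,J,S$ be positive integers with $J\le N$ and $S\ge\max\{3,d,\log_2N\}$. For every $f\in\Sigma_N(D,S)$ there is $g\in\mathcal F_{\rm MLP}(H,L)$ with*

$$\|f-g\|_\infty\le2^{-S},\qquad H=(d+8)J,\qquad L\le S^C\sqrt{N/J}.$$

*The network $g$ consists of $J$ parallel networks of width $d+8$. Its weights lie in $[-2,2]$ and can be computed from the binary expansions of the weights of $f$ in time polynomial in $N$ and $S$.*

The main case is $J=1$, where both $HL$ and $W$ are at most $S^C\sqrt N$.

**Remark 1.** The weights of $g$ are bounded, but each may carry about $\sqrt N$ binary digits. Theorem 1 places no restriction on precision, and its factor $WL$ already accounts for these digits.

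The next result shows that the sizes in Theorem 2 cannot be improved. Its second part assumes the strong exponential time hypothesis (SETH). This states that for every $\eta>0$ there is $k$ such that $k$-SAT on $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$.

**Theorem 3** (Optimality of the Conversion).

*(a) Let $S\ge\max\{3,\log_2N\}$. If a feedforward ReLU architecture approximates every $f\in\Sigma_N(1,S)$ uniformly to within $1/4$, then $WL\log W\ge cN$.*

*(b) Assume SETH and fix $\delta,a>0$. No deterministic algorithm does the following for all $d,N\ge2$. Given a ReLU network $f$ with one hidden layer of $N$ units and weights in $\{-1,0,1\}$, it returns in time $(dN)^a$ an MLP $g$ with rational weights of magnitude at most $(dN)^a$ such that*

$$\|f-g\|_\infty\le1/4\qquad\text{and}\qquad HL^2\le d^aN^{1-\delta}.$$

**Remark 2.** After deleting the zero weights between the parallel networks, Theorem 2 gives $WL\le S^CN$ for every $J$, which matches (a). It also gives $HL^2\le S^CN$ for every $J$, which matches (b). Under SETH, therefore, no general conversion of the kind in (b) can produce Tang's shape, with width $\sqrt N$ and logarithmic depth. Reaching $HL\approx\sqrt N$ forces the network to be narrow and deep.

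We now replace the Sobolev assumption by an assumption on $N$-term approximation.

**Definition 2.** Fix $d$. A class $\mathcal G$ has *block rate* $\alpha>0$ if there are constants $A,D$ such that, for all $f\in\mathcal G$ and $N\ge3$, some $f_N\in\Sigma_N(D,\lceil A\log^AN\rceil)$ satisfies $\|f-f_N\|_\infty\le AN^{-\alpha}\log^AN$.

The blocks may depend on $f$ in any way.

**Theorem 4** (Multilayer Perceptron). *Let $\mathcal G$ have block rate $\alpha$.*

*(a) For all large $L$, every $f\in\mathcal G$ is within uniform distance $L^{-2\alpha}\log^CL$ of $\mathcal F_{\rm MLP}(d+8,L)$.*

*(b) Let $f_*\in\mathcal G$, and let Assumptions 1 and 2 hold. Let $\hat f$ be the estimator (1) over $\mathcal F_{\rm MLP}(d+8,L)$ with $L\asymp n^{1/(4\alpha+2)}$. For large $n$, with probability at least $1-\exp(-n^{1/(2\alpha+1)})$,*

$$\|\hat f-f_*\|^2_{L_2(X)}+\mathbb E_n[(\hat f-f_*)^2]\le n^{-\frac{2\alpha}{2\alpha+1}}\log^Cn.$$

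*The constant $C$ does not depend on $L$ or $n$.*

The architecture depends on $\mathcal G$ only through $d$ and $\alpha$. The analyst need not know whether splines, ridge functions, cosines or a mixture of them approximate $f_*$ well. For regression with uniform design, the exponent in (b) is minimax whenever the $L_2$ metric entropy of $\mathcal G$ has order $\epsilon^{-1/\alpha}$ (Yang and Barron, 1999). Taking $\alpha=\beta/d$ recovers the exponent of Tang (2025).

## 3 Mitigating the curse of dimensionality

### 3.1 Barron functions

Let $d\ge2$, let $k\ge1$ be an integer, and let $s>0$. With $\mu$ ranging over signed measures, define

$$\mathcal B_d^k=\Big\{\int_{\{|\mathbf w|=1\}\times[-\sqrt d,\sqrt d]}\sigma(\mathbf w'\mathbf x+b)^k\,d\mu\ :\ \int d|\mu|\le1\Big\},$$

$$\mathcal S_d^s=\Big\{\int_{\mathbb R^d\times[0,1]}\cos\big(2\pi(\boldsymbol\omega'\mathbf x+b)\big)\,d\mu\ :\ \int(1+|\boldsymbol\omega|)^s\,d|\mu|\le1\Big\}.$$

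Up to normalization, $\mathcal S_d^1$ is the class of Barron (1993), and $\mathcal B_d^1$ is its usual ReLU counterpart.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every $d\ge2$, $\epsilon\in(0,1/2)$ and $f\in\mathcal B_d^1\cup\mathcal S_d^1$, there is an MLP $g$ of width $d+8$, with weights in $[-2,2]$, such that*

$$\|f-g\|_\infty\le\epsilon,\qquad W\le\frac{(d+\log(1/\epsilon))^C}{\epsilon}.$$

For the sharp rate in fixed dimension, let $\mathcal N(W,L)$ contain all functions computed by some feedforward ReLU architecture with at most $W$ weights and at most $L$ hidden layers.

**Theorem 6.** *Fix $d\ge2$. Let either*

$$\mathcal G=\mathcal B_d^k,\quad \alpha=\frac12+\frac{2k+1}{2d},\qquad\text{or}\qquad\mathcal G=\mathcal S_d^s,\quad \alpha=\frac12+\frac sd.$$

*For large $W$ and $\log^CW\le L\le W$,*

$$c\,(WL)^{-\alpha}\log^{-2\alpha}W\ \le\ \sup_{f\in\mathcal G}\ \inf_{g\in\mathcal N(W,L)}\|f-g\|_\infty\ \le\ (WL)^{-\alpha}\log^CW.$$

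*The lower bound also holds in $L_2([-1,1]^d)$. For $L=W$, the upper bound is attained by an MLP of width $d+8$.*

With unrestricted depth, the optimal rates are therefore $W^{-1-(2k+1)/d}$ and $W^{-1-2s/d}$, up to logarithms. Letting $d$ grow shows that the power of $1/\epsilon$ in Theorem 5 cannot be lowered. The earlier upper bounds known to us are the $N$-term rate $W^{-\alpha}$ and the rates obtained by embedding $\mathcal G$ in a smoothness class. The exponents of the latter tend to zero as $d$ grows.

### 3.2 Functions with compositional structure

Consider a directed acyclic graph on the vertices $1,\dots,T$, where each vertex $j>d$ has a nonempty set of parents $P_j\subset\{1,\dots,j-1\}$. Put $F_j=x_j$ for $j\le d$, and $F_j=f_j((F_i)_{i\in P_j})$ for $j>d$.

**Assumption 3.** $f_*=F_T$. Each $f_j:[-1,1]^{|P_j|}\to[-1,1]$ has a fixed Lipschitz bound and belongs to a class of block rate $\alpha_j$.

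**Theorem 7.** *Let Assumptions 1–3 hold, and put $\alpha=\min_j\alpha_j$. Then the conclusion of Theorem 4(b) holds for the estimator over $\mathcal F_{\rm MLP}(2T+8,L)$ with $L\asymp n^{1/(4\alpha+2)}$.*

Suppose, for example, that every $f_j$ is a Barron function of either type. Lemma 12 below gives $\alpha>1/2$, however many parents the vertices have. The squared error is then $o(n^{-1/2})$, which meets the product-rate condition for semiparametric inference in Farrell et al. (2021). Direct embedding in an MLP of equal widths would require $\alpha>1$. For a single Barron function, near-minimax estimation by suitable networks was already known (Parhi and Nowak, 2023; Ma and Yang, 2026).

## 4 Conclusion

The square-root saving that Tang (2025) obtains from a tensor grid holds for every sum of small subnetworks of bounded depth. For targets approximated by such sums, requiring full connectivity costs only logarithmic factors in the bound of Farrell et al. (2021). The same construction doubles Barron's approximation exponent, and no further gain is possible.

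We have not converted arbitrary sparse architectures, since both the additive structure and the bounded depth of the blocks enter the proof. The logarithmic factors have not been optimized. As in the earlier work, the estimation results concern the global minimizer (1).

## Appendix A. Lemmas

### A.1 Lemmas used in Appendix B.1

A *circuit* is a Boolean circuit of two-input NAND gates whose inputs are bits or constants. We use the following standard facts about $b$-bit integers. Comparison, subtraction, multiplication, and the sum of $b$ integers have circuits of depth $O(\log b)$ (Wegener, 1987, Chapter 3). So does the product of $b$ integers (Beame et al., 1986). All these circuits can be constructed in time polynomial in $b$.

For $z\in\{0,1\}^{d\times b}$, let $\mathbf x(z)$ have coordinates $x_k(z)=4\sum_{t=1}^bz_{k,t}2^{-t}-1$.

**Lemma 8.** *Let $S\ge\max\{3,d\}$. There are $C=C(D)$ and integers $E,E',b\in[2,S^C]$ such that every $(D,S)$-block $\phi$ has the following properties. First, $\|\phi\|_\infty<2^E$. Second, there are Boolean functions $\chi_{-E'},\dots,\chi_E$, with circuits of depth at most $C\log_2S$, such that*

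$$\Big|\phi(\mathbf x)+2^E-\sum_{t=-E'}^E2^t\chi_t(z)\Big|\le2^{-2S-1}$$

*whenever $\mathbf x\in[-1,1]^d$ and $\max_k|x_k-x_k(z)|\le2^{2-b}$.*

*Proof.* Regard the output as a unit in layer $D+1$ with the identity activation. Each unit has at most $2S+1$ weights. Set $V_0=3$, $\Lambda_0=1$, and

$$V_{l+1}=\big((2S+1)2^SV_l\big)^S,\qquad\Lambda_{l+1}=SV_{l+1}(2S+1)(2^S\Lambda_l+V_l).$$

Take inputs in $[-3,3]^d$ and weights in $[-2^S,2^S]$. By induction, all values up to layer $l$ are bounded by $V_l$. Moreover, changing every input and weight by at most $\eta$ within these ranges changes those values by at most $\Lambda_l\eta$. Here we use that each activation in layer $l+1$ is $SV_{l+1}$-Lipschitz on the relevant interval. The recursions give an integer $E\le S^C$ with $2^E>\max(V_{D+1},\Lambda_{D+1})$.

Put $b=E+2S+3$. Round the weights towards zero to multiples of $2^{-b}$, and call the new block $\tilde\phi$. Then

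$$|\phi(\mathbf x)-\tilde\phi(\mathbf x(z))|\le2^{E+2-b}=2^{-2S-1}.$$

At $\mathbf x(z)$, the values of $\tilde\phi$ up to layer $l$ are multiples of $2^{-e_l}$, where $e_0=b$ and $e_{l+1}=S(e_l+b)$. Put $E'=e_{D+1}$. Thus $\tilde\phi(\mathbf x(z))$ can be evaluated exactly with integers of $S^C$ bits.

A layer requires multiplications and sums, followed by the activations. The activation $\sigma$ is a sign test, and a power is an iterated product. For $\tau$, one reads off the fractional digits $y$ and returns $\min(y,1-y)$. Each layer therefore has circuit depth $O(\log S)$, with a constant depending on $D$. Let the $\chi_t$ be the binary digits of $\tilde\phi(\mathbf x(z))+2^E\in(0,2^{E+1})$. ∎

The next lemma is the construction of Ben-Or and Cleve (1992). We include its short proof. For $m$ input bits, let $\iota(t)\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$.

**Lemma 9.** *Suppose $\chi:\{0,1\}^m\to\{0,1\}$ has a circuit of depth at most $h$, and put $\lambda=m4^h$. There are integer $3\times3$ matrices $A_t(0),A_t(1)$, for $1\le t\le\lambda$, such that*

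$$\chi(z)=\big[A_\lambda(z_{\iota(\lambda)})\cdots A_1(z_{\iota(1)})\big]_{21}.$$

*Proof.* For $i\ne j$, let $U_{ij}(a)$ be the identity matrix with $a$ placed in position $(i,j)$. For distinct $i,j,k$, direct multiplication gives

$$U_{ik}(a)\,U_{kj}(a')\,U_{ik}(-a)\,U_{kj}(-a')=U_{ij}(aa').$$

We claim that each $U_{ij}(\pm\chi(z))$ is a product of at most $4^h$ integer matrices, each depending on at most one bit. This is clear for $h=0$. If $\chi=1-\chi'\chi''$, write

$$U_{ij}(\pm\chi)=U_{ij}(\pm1)\,U_{ij}(\mp\chi'\chi'').$$

Apply the identity above and the induction hypothesis, and absorb the constant matrix into its neighbor. This proves the claim.

Now take $U_{21}(\chi(z))$. Insert identity matrices so that there are $\lambda$ factors and factor $t$ reads bit $\iota(t)$. ∎

The following lemma is the source of the square root.

**Lemma 10.** *Let $\chi_1,\dots,\chi_K:\{0,1\}^m\to\{0,1\}$ have circuits of depth at most $h$. Let $a_i\ge0$ with $\sum_ia_i\le1/2$, and let $\rho$ be a positive integer. Put $B=\lceil\sqrt K\rceil$ and $\lambda=m4^h$. There exist*

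- *a positive integer $\kappa\le C\rho B\log(2B)$, with $C$ absolute,*
- *$3\times3$ matrices $G_{r,t}(0),G_{r,t}(1)$ with entries in $[0,1/3]$, and*
- *numbers $\theta_r\ge0$ with $\sum_r\theta_r\le1/2$,*

*such that the function*

$$y(z)=\sum_{r=1}^B\theta_r\big[G_{r,\lambda}(z_{\iota(\lambda)})\cdots G_{r,1}(z_{\iota(1)})\big]_{21}\tag{2}$$

*satisfies, for every $z$,*

$$\Big|\tau\big(2^{\kappa\lambda}y(z)\big)-\sum_{i=1}^Ka_i\chi_i(z)\Big|\le K2^{-\rho}.$$

*Proof.* Add zero terms, and relabel the terms as $a_{rj}\chi_{rj}$ with $1\le r,j\le B$. Let $A_{rj,t}(\cdot)$ be the matrices that Lemma 9 gives for $\chi_{rj}$.

Let $q_j$ be the $\rho$-th power of the $j$-th prime. Put $Q=q_1\cdots q_B$ and $\kappa=\lceil\log_2(3Q)\rceil$. The bound on $\kappa$ holds because the $j$-th prime is $O(j^2)$.

Apply the Chinese remainder theorem to each entry. For every $r$, $t$ and $\zeta\in\{0,1\}$, it gives a matrix $\bar A_{r,t}(\zeta)$ with entries in $\{0,\dots,Q-1\}$ such that

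$$\bar A_{r,t}(\zeta)\equiv A_{rj,t}(\zeta)\pmod{q_j}\qquad\text{for all }j.$$

All the programs read the bits in the same order, and reduction modulo $q_j$ respects matrix products. Hence the integer

$$I_r(z)=\big[\bar A_{r,\lambda}(z_{\iota(\lambda)})\cdots\bar A_{r,1}(z_{\iota(1)})\big]_{21}$$

satisfies $I_r(z)\equiv\chi_{rj}(z)\pmod{q_j}$ for every $j$.

Define

$$\tilde a_{rj}=\frac{\lfloor a_{rj}q_j\rfloor}{q_j},\qquad\theta_r=\sum_j\tilde a_{rj},\qquad G_{r,t}=2^{-\kappa}\bar A_{r,t}.$$

Each product $\tilde a_{rj}\,(I_r(z)-\chi_{rj}(z))$ is an integer. Therefore

$$2^{\kappa\lambda}y(z)=\sum_{r,j}\tilde a_{rj}I_r(z)\equiv\sum_{r,j}\tilde a_{rj}\chi_{rj}(z)\pmod1.$$

The last sum lies in $[0,1/2]$, so it equals $\tau(2^{\kappa\lambda}y(z))$. Finally, $0\le a_{rj}-\tilde a_{rj}\le2^{-\rho}$, and at most $K$ of these differences are nonzero. ∎

### A.2 Lemmas used in Section 3

**Lemma 11.** *Let $f=\int\phi_\xi\,d\mu(\xi)$, where $\mu$ has total variation $\|\mu\|$. Suppose that each $\phi_\xi$ is bounded by $1$ on $[-1,1]^d$ and is $\Lambda$-Lipschitz for the maximum norm, with $\Lambda\ge1$. For every $N\ge2$, there are points $\xi_i$ and signs such that*

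$$\Big\|f-\frac{\|\mu\|}{N}\sum_{i=1}^N\pm\phi_{\xi_i}\Big\|_\infty\le C\|\mu\|\sqrt{\frac{d\log(\Lambda N)}{N}},$$

*where $C$ is absolute.*

*Proof.* Draw the $\xi_i$ independently from $|\mu|/\|\mu\|$, and give each term the sign of $\mu$ at $\xi_i$. Apply Hoeffding's inequality and a union bound on a grid of mesh $1/(\Lambda N)$. Passing from the grid to the cube adds at most $2\|\mu\|/N$. ∎

The next lemma collects known facts in the form we need. For the spectral class, compare DeVore and Temlyakov (1995) and Ma et al. (2022).

**Lemma 12.** *Let $\mathcal G$ and $\alpha$ be as in Theorem 6. Then $\mathcal G$ has block rate $\alpha$. For every $N$, it also contains $2^N$ functions whose pairwise $L_2([-1,1]^d)$ distances are at least $cN^{-\alpha}$.*

*Proof.* First let $\mathcal G=\mathcal B_d^k$. Siegel (2025) proves that every probability measure on $\{|\mathbf w|=1\}\times[-1,1]$ can be replaced by one with at most $N$ atoms, changing the integral of $\sigma(\mathbf w'\mathbf x+b)^k$ by at most $CN^{-\alpha}$ uniformly on the unit ball. Rescaling by $\sqrt d$ and treating the positive and negative parts of $\mu$ separately gives the block rate.

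Siegel and Xu (2024) prove that this class cannot be covered by $2^N$ balls of radius $cN^{-\alpha}$ in $L_2$ of the unit ball. This gives the separated family.

Now let $\mathcal G=\mathcal S_d^s$. Split $\mu$ into three parts.

1. The part with $|\boldsymbol\omega|>N^{\alpha/s}$ has mass at most $N^{-\alpha}$. Discard it.
2. The part with $N^{1/d}<|\boldsymbol\omega|\le N^{\alpha/s}$ has mass at most $N^{-s/d}$. Lemma 11 replaces it by $N$ cosines with error $CN^{-\alpha}\sqrt{\log N}$.
3. On the remaining part, write $\boldsymbol\omega=\mathbf j+\boldsymbol\xi$ with $\mathbf j\in\mathbb Z^d$ and $\boldsymbol\xi\in[0,1)^d$. Replace $e^{2\pi i\boldsymbol\xi'\mathbf x}$ by its Taylor polynomial of degree $\lceil C\log N\rceil$, at a cost of at most $N^{-\alpha}$. This leaves $O(N)$ terms $p_{\mathbf j}(\mathbf x)\cos(2\pi\mathbf j'\mathbf x)+\tilde p_{\mathbf j}(\mathbf x)\sin(2\pi\mathbf j'\mathbf x)$. The polynomials have degree $O(\log N)$ and bounded coefficients.

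By the Example in Section 2.2, each of the resulting $O(N)$ terms is within $N^{-\alpha-1}$ of a $(D,S)$-block, with $D$ fixed and $S$ polynomial in $\log N$. This proves the block rate.

For the separated family, choose $8N$ distinct vectors $\mathbf j$ with positive integer coordinates of size $O(N^{1/d})$. The functions $cN^{-1-s/d}\sum_{\mathbf j}\pm\cos(2\pi\mathbf j'\mathbf x)$ belong to $\mathcal S_d^s$. The Varshamov–Gilbert bound supplies $2^N$ sign vectors at pairwise Hamming distance at least $N$. Orthogonality of the cosines gives the separation $cN^{-1/2-s/d}$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 2

We first treat $J=1$.

**Step 1: reduction to Lemma 10.** Add zero blocks so that $N=2^\nu$ with $\nu\le S$. This at most doubles $N$. Write $f=\sum_i\phi_i$, take $E,E',b$ from Lemma 8, and put

$$\Delta=2^{-E-\nu-2},\qquad F=\tfrac14+\Delta f=\Delta\sum_i(\phi_i+2^E).$$

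Then $0\le F\le1/2$.

Lemma 8 supplies $K=N(E+E'+1)$ Boolean functions $\chi_{i,t}$ of $m=db$ bits. Give $\chi_{i,t}$ the coefficient $\Delta2^t$. These coefficients sum to at most $1/2$. Apply Lemma 10 with $\rho=\lceil\log_2(K/\Delta)\rceil+S+1$. Whenever $\max_k|x_k-x_k(z)|\le2^{2-b}$, we obtain

$$\big|\tau(2^{\kappa\lambda}y(z))-F(\mathbf x)\big|\le\Delta N2^{-2S-1}+K2^{-\rho}\le\Delta2^{-S}.\tag{3}$$

The circuits have depth $O(\log S)$, so

$$b,\ \lambda,\ \rho\le S^C,\qquad B,\ \kappa\le S^C\sqrt N.\tag{4}$$

**Step 2: three routines.** View the units of a layer as registers holding nonnegative numbers. Each layer replaces every register by $\sigma$ of an affine function of the registers. In particular, one layer can preserve, reset or double a register. All the routines below use weights in $[-2,2]$.

*Sawtooth.* For $u\in[0,1]$ we have $\tau(u)=u-2\sigma(u-1/2)$. For all real $u$ we have $\tau(2u)=\tau(2\tau(u))$. Hence $u\in[0,1]$ can be replaced by $\tau(2^ju)$ in at most $3(j+1)$ layers, using one spare register.

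*Digit.* Put $p=\lceil\log_2(4(d+1))\rceil$. Suppose that $u\in[0,3/4]$ and $\tau(2^bu)\ge2^{-p}$. For $1\le t\le b$, the $t$-th binary digit of $u$ equals

$$\min\Big\{1,\ 2^{b+p}\,\sigma\Big(\tfrac14-\tau\big(2^{t-1}(u+2^{-t-1})\big)\Big)\Big\}.\tag{5}$$

To see this, let $w$ be the fractional part of $2^{t-1}u$. If the digit is $0$, then $w<1/2$ and the argument of $\sigma$ is nonpositive. If the digit is $1$, that argument equals $\min(w-1/2,\,1-w)\ge2^{-b-p}$.

Formula (5) takes two registers and $O(b+p)$ layers. Use the sawtooth, repeated doubling, and the identity $\min(1,v)=\sigma(1-\sigma(1-v))$ for $v\ge0$.

*Switch.* Let $\mathbf v\in[0,1]^3$ and $\zeta\in\{0,1\}$, and let $G(0),G(1)$ have entries in $[0,1/3]$. Both $G(0)\mathbf v$ and $G(1)\mathbf v$ lie in $[0,1]^3$, so

$$G(\zeta)\mathbf v=\sigma\big(G(0)\mathbf v-\zeta\mathbf 1\big)+\sigma\big(G(1)\mathbf v-(1-\zeta)\mathbf 1\big).$$

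This takes two layers and six registers, including those that held $\mathbf v$ and $\zeta$.

**Step 3: the network.** We keep $(x_k+1)/4$ in $d$ registers. The other eight registers hold a running minimum $R$, an accumulator $V$, a vector $\mathbf v\in\mathbb R^3$, and three spare values. Initially $R=1$.

Formula (5) can fail near grid points. We therefore use shifted grids, a standard device (e.g., Lu et al., 2021). In round $i=0,\dots,d$, put

$$u_k=\frac{x_k+1}{4}+\frac{i\,2^{-b}}{d+1}\in[0,3/4],$$

and let $z$ list the first $b$ binary digits of $u_1,\dots,u_d$. Then $\max_k|x_k-x_k(z)|\le2^{2-b}$. The round consists of four operations.

1. Set $V=0$. For each $r=1,\dots,B$, do the following. Set $\mathbf v=(1,0,0)'$. For $t=1,\dots,\lambda$, compute $z_{\iota(t)}$ by (5) and apply the switch with matrices $G_{r,t}$. Then add $\theta_rv_2$ to $V$.
2. Apply the sawtooth to $V$ with $j=\kappa\lambda$.
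3. For $k=1,\dots,d$, add the penalty $\sigma\big(2-2^p\tau(2^bu_k)\big)$ to $V$.
4. Replace $R$ by $\min(R,V)=R-\sigma(R-V)$.

After the last round, the output is $g=(R-1/4)/\Delta$. To compute it, double each of $\sigma(R-1/4)$ and $\sigma(1/4-R)$ a total of $E+\nu+2$ times, and subtract.

**Step 4: error and depth.** Fix $\mathbf x$. Call a round *valid* if $\tau(2^bu_k)\ge2^{-p}$ for all $k$.

In a valid round, all digits are exact, so operation 1 produces $V=y(z)\in[0,1/2]$. By (3), operation 2 produces a value within $\Delta2^{-S}$ of $F(\mathbf x)$. The penalties are nonnegative, so the round ends with $V\ge F(\mathbf x)-\Delta2^{-S}$.

In an invalid round, $V$ is still nonnegative after operation 2, and some penalty exceeds $1$. The round therefore ends with $V>1>F(\mathbf x)$. Together the two cases give $R\ge F(\mathbf x)-\Delta2^{-S}$.

For each $k$, the $d+1$ values of $2^bu_k$ are equally spaced modulo $1$. At most one of them satisfies $\tau(2^bu_k)<1/(2(d+1))$. There are $d$ coordinates and $d+1$ rounds, so in some round this inequality fails for every $k$. That round is valid and has no penalty. Hence $R\le F(\mathbf x)+\Delta2^{-S}$. It follows that $\|f-g\|_\infty\le2^{-S}$.

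The number of layers is of order at most

$$(d+1)\big\{B\lambda(b+p)+\kappa\lambda+d(b+p)\big\}+E+\nu.$$

By (4), this is at most $S^C\sqrt N$. The construction requires only the circuits of Lemma 8, their matrix programs, the first $B$ primes, and arithmetic on $O(\kappa)$-bit integers. It therefore takes time polynomial in $N$ and $S$.

**Step 5: general $J$.** Divide the blocks into $J$ groups of at most $\lceil N/J\rceil$ blocks. Convert each group with $2S$ in place of $S$. Pad the networks to a common depth, run them in parallel, and add their outputs. The error is at most $J2^{-2S}\le2^{-S}$. ∎

### B.2 Proof of Theorem 3

**(a)** For $i=0,\dots,N-1$, the hat function

$$\sigma(Nx_1-i+1)-2\sigma(Nx_1-i)+\sigma(Nx_1-i-1)$$

is a $(1,S)$-block. Sums of subsets of these hats take every $0$–$1$ pattern on the $N$ points $(i/N,0,\dots,0)$. The architecture, thresholded at $1/2$, therefore shatters $N$ points. Its VC dimension is at most $CWL\log W$ by Bartlett et al. (2019).

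**(b)** We may assume $a\ge1$ and $\delta<1$. We combine grouping with fast matrix multiplication, as in Abboud et al. (2015), and use two published results.

- Under SETH, for no $\eta>0$ can one decide in time $O(m^{2-\eta})$ whether two sets $\mathcal U,\mathcal V$ of $m$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2m\rceil$, contain an orthogonal pair (Williams, 2005; Impagliazzo et al., 2001).
- For some integer $k$, an $H\times H$ matrix can be multiplied by an $H\times H^k$ matrix in $O(H^{k+1+\delta/2})$ arithmetic operations (Lotti and Romani, 1983). This is achieved by recursing a fixed bilinear algorithm with rational coefficients. On integer inputs, intermediate numbers therefore need only $O(\log H)$ additional bits per factor.

Suppose that the algorithm in (b) exists. Put $\eta=1/(2(a+k))$ and $N=\lceil m^\eta\rceil$. Divide $\mathcal U$ into $O(m/N)$ groups of size $N$, repeating vectors if necessary. For each group, convert the network

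$$f(\mathbf x)=\sum_{\mathbf u\text{ in the group}}\sigma(1-\mathbf u'\mathbf x).$$

At $\mathbf x\in\{0,1\}^d$, this counts the vectors in the group that are orthogonal to $\mathbf x$. All the conversions together take time at most $m^{3/2+o(1)}$.

It now suffices to evaluate each converted network on $\mathcal V$ to accuracy $1/8$. Pad the width so that $H\ge d$. For large $m$ we have $HL^2\le N^{1-\delta}m^{o(1)}$, and in particular $H\le N$ and $H^k\le m$.

Each layer enlarges magnitudes and rounding errors by at most a factor $m^{O(1)}$. Fixed-point numbers with $O(L\log m)$ bits therefore suffice. With fast integer multiplication, one arithmetic operation costs $Lm^{o(1)}$.

Process $\mathcal V$ in batches of $H^k$ points. Each layer then takes $O(mH^{1+\delta/2})$ arithmetic operations. The time for one group is at most

$$m^{1+o(1)}H^{1+\delta/2}L^2\le m^{1+o(1)}N^{1-\delta/2}.$$

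The total time is $m^{2-\eta\delta/2+o(1)}$, which contradicts SETH. ∎

### B.3 Proof of Theorem 4

We prove a slightly more general bound for later use. Given $J$ and $L$ with $JL^2$ large, put

$$S=\lceil A'\log^{A'}(JL^2)\rceil,\qquad N=\lfloor JL^2/S^{2C_0}\rfloor.$$

Here $C_0$ is the constant of Theorem 2, and $A'$ is a sufficiently large constant.

If $L\ge2S^{C_0}$, then $4J\le N\le JL^2$. Theorem 2 applies to the approximant $f_N$ of Definition 2. It gives a network $g$ made of $J$ parallel networks of width $d+8$ and depth at most $L$, with

$$\|f-g\|_\infty\le AN^{-\alpha}\log^AN+2^{-S}\le(JL^2)^{-\alpha}\log^C(JL).\tag{6}$$

Taking $J=1$ and padding with identity layers proves (a).

For (b), the approximant to $f_*$ is bounded by $2M$ when $n$ is large. We have $WL\asymp L^2\asymp n^{1/(2\alpha+1)}$ and $\epsilon_{\rm DNN}^2\le n^{-2\alpha/(2\alpha+1)}\log^Cn$. Apply Theorem 1 with $\gamma=n^{1/(2\alpha+1)}$. ∎

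### B.4 Proofs for Section 3

**Proof of Theorem 5.** For $f\in\mathcal B_d^1$, apply Lemma 11 to the functions $\sigma(\mathbf w'\mathbf x+b)/(2\sqrt d)$, with $\Lambda=1$. For $f\in\mathcal S_d^1$, first discard the frequencies above $4/\epsilon$, at a cost of at most $\epsilon/4$. Then apply Lemma 11 with $\Lambda=8\pi\sqrt d/\epsilon$.

In both cases, $N\le(d+\log(1/\epsilon))^C\epsilon^{-2}$ terms give a total error of at most $\epsilon/2$. Take $S=\lceil C'(d+\log(1/\epsilon))\rceil$, where $C'$ is a large absolute constant. Replacing any cosines by their Taylor blocks gives an element of $\Sigma_N(2,S)$ within $3\epsilon/4$ of $f$.

Theorem 2 with $D=2$ and $J=1$ adds an error of $2^{-S}\le\epsilon/4$ and uses at most $S^C\sqrt N$ weights. ∎

**Proof of Theorem 6.** For the upper bound, put

$$c_d=2(d+9)^2,\qquad L'=\min(L,\lfloor W/c_d\rfloor),\qquad J=\lfloor W/(c_dL')\rfloor.$$

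Then $J$ parallel networks of width $d+8$ and depth $L'$ have at most $W$ weights in total, and $J(L')^2\asymp WL$. Lemma 12 and (6) give the bound. When $L=W$, we have $J=1$.

For the lower bound, truncate all network outputs to a fixed interval that contains the range of every $f\in\mathcal G$. This cannot increase the error. The class $\mathcal N(W,L)$ is a union over at most $W^{CW}$ architectures. Each has pseudodimension at most $CWL\log W$ (Bartlett et al., 2019).

For a uniformly bounded class of pseudodimension $v$ and small $\eta$, an $\eta$-separated subset in $L_2$ has log-cardinality at most $Cv\log(1/\eta)$ (Haussler, 1995). An $\eta$-separated family of truncated networks therefore has log-cardinality at most $CWL\log W\log(1/\eta)$.

Take the $2^N$ functions of Lemma 12, with separation $cN^{-\alpha}$. If each had an approximant within $cN^{-\alpha}/3$ in $L_2$, those approximants would be $cN^{-\alpha}/3$-separated. This would force

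$$N\le CWL\log W\log N.$$

Since $L\le W$, this inequality fails for $N=\lceil C'WL\log^2W\rceil$ when $C'$ is large. ∎

**Proof of Theorem 7.** Reserve $T$ registers for the values $1+\tilde F_j\in[0,2]$, where $\tilde F_j=x_j$ for $j\le d$. Process the other vertices in order.

At vertex $j$, apply the network of Theorem 4(a) for $f_j$ to the stored values of its parents, using depth $\lfloor L/T\rfloor-3$. This needs at most $T+8$ further registers. Three more layers map its output $y$ to $\sigma(2-\sigma(2-\sigma(y+1)))$. This truncates $y$ to $[-1,1]$ and adds $1$.

Let $\Lambda$ be a common Lipschitz bound for the $f_j$ in the maximum norm. Then

$$\|\tilde F_j-F_j\|_\infty\le L^{-2\alpha}\log^CL+\Lambda\max_{i<j}\|\tilde F_i-F_i\|_\infty.$$

Since $T$ is fixed, induction gives $\epsilon_{\rm DNN}\le L^{-2\alpha}\log^CL$ for large $L$. Theorem 1 now applies as in Appendix B.3. ∎
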